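\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assumption}{Assumption H}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
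\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\title{Lower bounds for non-Markovian Euler schemes\\ for mean-field Langevin equations with common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Chen, dos Reis, Stockinger and Wilde proved that the Leimkuhler--Matthews scheme for strongly convex one-dimensional mean-field Langevin equations has long-time weak order at least $3/2$, uniformly in the number $N$ of particles. They asked whether this extends to equations with common noise. We show that it does not.

We work with smooth potentials, a strongly convex confinement and an even convex interaction, and with non-zero additive idiosyncratic and common noises. In any dimension, if the confinement is not quadratic, one smooth bounded function of the empirical measure has long-time error between $\kappa h$ and $Kh$ for all $N\ge2$ and all small stepsizes $h$. The error comes from a stationary heat flux, which we bound below uniformly in $N$. If the confinement is quadratic, common noise causes no loss of order.

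A longer Gaussian memory does not restore higher order. Drive the Euler recursion by any centred, stationary, exchangeable Gaussian sequence that does not depend on the potentials. For $N\ge3$ and small $h$, its worst-case long-time error on an explicit family of one-dimensional models is at least $\kappa h/\log^2(1/h)$.

\section{Introduction}

We consider the mean-field Langevin (MFL) equation with common noise in $\R^d$,
\begin{equation}\label{eq:MFL}
\dd X_t=-\big(\nabla U(X_t)+\nabla V*\mu_t(X_t)\big)\dd t+\sigma\,\dd W_t+\sigma_0\,\dd W^0_t,
\qquad \mu_t=\mathrm{Law}(X_t\,|\,W^0).
\end{equation}
Here $U$ is the confining potential, $V$ is the interaction potential, and $W,W^0$ are independent Brownian motions. For strongly convex $U$ and convex $V$, Maillet \cite{Maillet} showed that the random flow $(\mu_t)$ has a unique invariant law. He also showed that it is approximated, uniformly in time, by the interacting particle system (IPS)
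\begin{equation}\label{eq:IPS}
\dd X^i_t=B_i(\bX_t)\,\dd t+\sigma\,\dd W^i_t+\sigma_0\,\dd W^0_t,\qquad
B_i(\bx)=-\nabla U(x_i)-\frac1N\sum_{j=1}^N\nabla V(x_i-x_j).
\end{equation}
We ask how accurately the invariant law of \eqref{eq:IPS} can be sampled by a \emph{non-Markovian Euler scheme}
\begin{equation}\label{eq:scheme}
\bX^h_{n+1}=\bX^h_n+hB(\bX^h_n)+\bs\eta_n ,
\end{equation}
where the noise $(\bs\eta_n)$ is stationary and may be correlated in time.

\paragraph*{Motivation: higher order from correlated noise.}
The Leimkuhler--Matthews (LM) scheme \cite{LM} takes for $\bs\eta_n$ the average of two consecutive noise increments. For $\sigma_0=0$ and fixed $N$, this raises the long-time weak order from one to two at no extra cost \cite{LMT,Vilmart}. For $\sigma_0=0$ and $d=1$, under smoothness and convexity assumptions, Chen, dos Reis, Stockinger and Wilde \cite[Theorem 3.3]{CRSW} obtained
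\begin{equation}\label{eq:CRSW}
\big|\E[g(\bX_T)]-\E[g(\bX^h_{T/h})]\big|\le Khe^{-\lambda_0T}+Kh^{3/2},
\end{equation}
with constants independent of $N$. In their introduction they ask whether such results can be established for common-noise MFL dynamics.

There is some reason to expect so. The drift in \eqref{eq:IPS} is still a gradient, and the noise is still additive. The improved order survives for $N=1$, for $\sigma_0=0$, and for the linear model used in the experiments of \cite{CRSW}.

\paragraph*{The lower bounds for the MFL class.}
Let $\sigma,\sigma_0>0$, and let the potentials be smooth and convex as in Assumption H below. We prove two results.

Theorem \ref{thm:LM} settles the question for each such model, in every dimension. If $U$ is quadratic, the long-time error equals an error of the model without common noise. For every other $U$, and whatever $V$ is, there is a test function of the kind used in \cite{CRSW} such that
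\[
\kappa h\le\lim_{T\to\infty}\big(\E[g(\bX_T)]-\E[g(\bX^h_{T/h})]\big)\le Kh
\qquad\text{for all $N\ge2$ and all small $h$.}
\]
So \eqref{eq:CRSW} fails, and it still fails if $3/2$ is replaced by any exponent above one. The test function is the same functional of the empirical measure for all $N$, so the error does not disappear in the mean-field limit.

Theorem \ref{thm:barrier} shows that no other Gaussian filtering of the two noises gives an order above one. It covers every centred, stationary, exchangeable Gaussian noise that does not depend on $U$ and $V$. The memory may be infinite and may depend on $h$, $N$, $\sigma$ and $\sigma_0$. For $N\ge3$, the worst-case error over a fixed family of models satisfying the assumptions of \cite{CRSW} is at least $\kappa h/\log^2(1/h)$.

\paragraph*{Methodology, contributions and existing literature.}
In \cite{LMT,CRSW} the first-order error term is removed by an integration by parts against the Gibbs density. With common noise the invariant density is in general not explicit, so it is no surprise that this argument stops. The work lies in proving that the term really is non-zero, and stays away from zero as $N\to\infty$, without knowing the invariant law. There are three ingredients.
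\begin{itemize}
\item[(i)] Common noise puts the centre of mass at a higher temperature than the relative coordinates. An exact identity for the scheme shows that the error in the virial of the centre of mass is $hQ_N/2+\cO(h^2)$, where $Q_N$ is the resulting heat flux per particle.
\item[(ii)] A commutator identity bounds $Q_N$ below in terms of the empirical variance of $\nabla^2U$, with a constant independent of $N$.
\item[(iii)] For general Gaussian noise, accuracy on second and third moments forces the autocovariances of the linear models to be close to those of the LM scheme. The noise then inherits the first-order error of that scheme.
\end{itemize}
Two-temperature gradient systems are familiar in physics \cite{FR}. The relation between heat flux and entropy production is standard \cite{Seifert}, as is the Cauchy--Schwarz bound of a current by the entropy production \cite{DS}. Lemma \ref{lem:entropy} is our version of these two facts. Strict positivity of entropy production for a fixed oscillator chain between two heat baths was proved in \cite{EPR}. The exactness of the LM scheme on harmonic potentials is also known \cite{LM2,LMT}. To our knowledge, (i)--(iii) are new.

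For McKean--Vlasov equations with common noise, Zhang and Song \cite{ZS} prove uniform-in-time upper bounds for several Euler-type methods. We know of no earlier lower bound for \eqref{eq:scheme} with correlated noise in this setting. Ye, Wang, Lin and Kong \cite{YWLK} identify a first-order bias of the LM scheme caused by stochastic gradients; it vanishes for exact gradients, which we use throughout. Sharma \cite{Sharma} proves a non-acceleration result for heavy-ball samplers with general correlated noise, which concerns the speed of convergence and not the order in $h$.

\paragraph*{Gaps and further questions.}
We do not know whether the logarithms in Theorem \ref{thm:barrier} are needed, or whether that theorem holds for non-Gaussian noise. It does not apply to methods that change the drift term in \eqref{eq:scheme}, such as Runge--Kutta or multistep methods. We do not address the best exponent in \eqref{eq:CRSW} when $\sigma_0=0$.

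\paragraph*{Paper organization.}
Section \ref{sec:frame} sets up the framework and Section \ref{sec:main} states the two theorems. Section \ref{sec:flux} contains the analysis of the heat flux. Theorem \ref{thm:LM} is proved in Section \ref{sec:LM} and Theorem \ref{thm:barrier} in Section \ref{sec:barrier}. The two preliminary propositions are proved in the appendix.

\section{Framework and numerical schemes}\label{sec:frame}

\subsection{Notation and test functions}
For $\bx,\bs y\in(\R^d)^N$ put
\[
\bar x=\frac1N\sum_ix_i,\qquad P\bx=(x_i-\bar x)_{i},\qquad
\langle\bx,\bs y\rangle=\frac1N\sum_ix_i\cdot y_i,\qquad\|\bx\|^2=\langle\bx,\bx\rangle .
\]
Then $P$ is an orthogonal projection and $\langle\bx,\bs y\rangle=\bar x\cdot\bar y+\langle P\bx,P\bs y\rangle$. For a function $f$ on $\R^d$ we write $\overline f(\bx)=\frac1N\sum_if(x_i)$. For $z\in\R^d$ we write $z\bs1=(z,\dots,z)$. The operators $\nabla$, $\operatorname{div}$ and $\Delta$ are the usual Euclidean ones, and $|\cdot|$ is the Euclidean norm of a vector or tensor. For $1\le a\le d$, the operator $\partial_a=\sum_i\partial/\partial x_i^a$ translates all particles in the $a$-th direction.

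Let $[g]_{n,l}$ be the smallest constant $K$ such that
\[
|\nabla_{x_{i_1}}\cdots\nabla_{x_{i_k}}g(\bx)|\le K(1+\|\bx\|)^l\,N^{-\#\{i_1,\dots,i_k\}}
\]
for all $\bx$, all $1\le k\le n$ and all indices, where $\#$ counts distinct indices. Set $[g]=[g]_{7,0}$. A bound on $[g]$ independent of $N$ implies the conditions on test functions in \cite[Assumption H.2]{CRSW}. By the chain rule, such a bound holds for $g=G(\overline{f_1},\dots,\overline{f_m})$ when $G$ and the $f_j$ have bounded derivatives of orders $1$ to $7$.

\subsection{Theoretical framework}
\begin{assumption}
We have $\sigma,\sigma_0>0$. The potentials $U,V\in C^\infty(\R^d)$ have bounded derivatives of every order at least two. The potential $V$ is even and convex, and $\nabla^2U\ge\lambda I$ for some $\lambda>0$.
\end{assumption}
This is assumed throughout. Positive constants $K,\kappa,h_0$, and those implied by $\cO(\cdot)$, may depend on $d,U,V,\sigma,\sigma_0$ but never on $N$ or $h$. We write
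\[
D=\frac{\sigma^2}2,\qquad D_0=\frac{\sigma_0^2}2,\qquad D_N=D_0+\frac DN,\qquad F=\overline{\nabla U}.
\]
We have $B=-\nabla H$ with $H(\bx)=\sum_iU(x_i)+\frac1{2N}\sum_{i,j}V(x_i-x_j)$. Moreover $\lambda I\le\nabla^2H\le LI$, where $L=\sup|\nabla^2U|+\sup|\nabla^2V|$. Since $\nabla V$ is odd, $\bar B=-F$. The generator of \eqref{eq:IPS} is
\[
\cL=B\cdot\nabla+\cA,\qquad \cA=D\Delta+D_0\sum_a\partial_a^2=\operatorname{div}(\sD\nabla\,\cdot\,),\qquad \sD=DP+ND_N(I-P).
\]

\subsection{The schemes and preliminary results}
Take the Brownian motions to be two-sided and zero at time $0$. Let $\cF_t$ be generated by their increments up to time $t$. Put
\[
\bxi(t)=(\sigma W^i_t+\sigma_0W^0_t)_i,\qquad \bxi_n=\bxi((n+1)h)-\bxi(nh).
\]
The LM scheme is \eqref{eq:scheme} with $\bs\eta_n=(\bxi_n+\bxi_{n+1})/2$. We always take $0<h\le\min\{1,1/L\}$.

\begin{proposition}\label{prop:stat}
\begin{enumerate}
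\item[(1)] The IPS \eqref{eq:IPS}, and the scheme \eqref{eq:scheme} with any stationary Gaussian noise, each have a unique $L^2$-bounded solution on the whole time axis. This solution is a stationary function of the past noise and has all moments. It attracts every solution driven by the same noise at rate $e^{-\lambda t}$ in $\|\cdot\|$, where $t=nh$ for the scheme.
\item[(2)] Denote its one-time law by $\pi$ for the IPS, by $\pi_\eta$ for \eqref{eq:scheme}, and by $\pi_h$ for the LM scheme. Then $\pi(\|\bx\|^p)+\pi_h(\|\bx\|^p)\le K_p$ for every $p\ge2$.
\end{enumerate}
\end{proposition}

For Lipschitz $g$ and square integrable initial data, the weak error therefore tends to $\pi(g)-\pi_\eta(g)$ as $T\to\infty$, whatever convention is used for the first step. From now on $\bX$ and $\bX^h$ are the stationary solutions. By uniqueness, $\pi$ is exchangeable. By It\^o's formula, $\pi(\cL f)=0$ for smooth $f$ whose derivatives grow at most polynomially.

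As in \cite{LMT,Vilmart}, for the LM scheme we set $\bY_n=\bX^h_n-\bxi_n/2$. This variable is $\cF_{nh}$-measurable, hence independent of $\bxi_n$, and
\begin{equation}\label{eq:Y}
\bY_{n+1}=\bY_n+hB(\bY_n+\tfrac12\bxi_n)+\bxi_n .
\end{equation}

We also need the scalar linear case. Let $r_c=1-ch\in[0,1)$, and let $\zeta_n$ be i.i.d.\ $\mathcal N(0,2\Gamma h)$. The stationary solution of $z_{n+1}=r_cz_n+(\zeta_n+\zeta_{n+1})/2$ is $z_n=\frac12\zeta_n+\frac{1+r_c}2\sum_{j\ge1}r_c^{j-1}\zeta_{n-j}$. Hence
\begin{equation}\label{eq:OU}
\E[z_0^2]=\frac\Gamma c,\qquad \E[z_0z_k]=\frac\Gamma c\,\frac{1+r_c}2\,r_c^{k-1}\quad(k\ge1).
\end{equation}
The corresponding Ornstein--Uhlenbeck process has autocovariance $(\Gamma/c)e^{-c|t|}$, so the two variances agree exactly.

\begin{proposition}\label{prop:upper}
For every $g\in C^2$ with $[g]_{2,2}<\infty$ we have $|\pi(g)-\pi_h(g)|\le K[g]_{2,2}\,h$. The constant depends on the potentials only through $\lambda$, $|\nabla U(0)|$ and bounds on their second and third derivatives.
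\end{proposition}

\section{The lower bounds on the weak error}\label{sec:main}

Define the virial of the centre of mass, $g_*$, and the heat flux, $Q_N$, by
\[
g_*(\bx)=\bar x\cdot F(\bx),\qquad q=D_N\overline{\Delta U}-|F|^2,\qquad Q_N=\pi(q).
\]
We call $U$ quadratic if $\nabla^2U$ is constant.

\begin{theorem}\label{thm:LM}
Let Assumption H hold, with $d\ge1$, and consider the LM scheme.
\begin{enumerate}
\item[(1)] For all $N$ we have $\big|\pi(g_*)-\pi_h(g_*)-\frac h2Q_N\big|\le Kh^2$.
\item[(2)] Suppose that $U$ is not quadratic. Then $\inf_{N\ge2}Q_N>0$. Moreover, there is $G\in C_c^\infty(\R^{2d})$, independent of $N$ and $h$, such that $g=G(\bar x,F)$ satisfies $[g]\le K$ and
\[
\kappa h\le\pi(g)-\pi_h(g)\le Kh\qquad\text{for all }N\ge2,\ h\le h_0 .
\]
\item[(3)] Suppose that $\nabla^2U\equiv A$. Then $Q_N=0$. For every $g$ with $[g]<\infty$,
\[
\pi(g)-\pi_h(g)=\pi^0(\tilde g)-\pi_h^0(\tilde g),\qquad \tilde g(\bx)=\E[g(\bx+z\bs1)],\quad z\sim\mathcal N(0,D_0A^{-1}).
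\]
Here $\pi^0,\pi^0_h$ are the stationary laws for $\sigma_0=0$, and $[\tilde g]\le[g]$.
\end{enumerate}
\end{theorem}

Thus, among the models of \cite{CRSW} that satisfy Assumption H, the long-time order $3/2$ extends to $\sigma_0>0$ if and only if $U$ is quadratic.

For the second theorem let $d=1$ and consider the family $\mathfrak M$ of models
\begin{equation}\label{eq:models}
U(x)=\frac c2x^2+\varepsilon\sin x,\qquad V(x)=\frac\gamma2x^2,\qquad
(c,\varepsilon,\gamma)\in[8,18]\times[-1,1]\times\{0,1\}.
\end{equation}
They have $U''\ge7$ and $0\le V''\le1$, so they also satisfy the condition $\lambda\ge7\sup|V''|$ of \cite{CRSW}. We call a noise $(\bs\eta_n)_{n\in\Z}$ in $\R^N$ \emph{admissible} if it is a centred stationary Gaussian sequence whose law is invariant under permutations of the particles. Its worst-case error is
\[
\cE(\eta)=\sup_{(U,V)\in\mathfrak M}\ \sup_{[g]\le1}|\pi(g)-\pi_\eta(g)|,
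\]
where the same noise is used for all models.

\begin{theorem}\label{thm:barrier}
Let $\sigma,\sigma_0>0$. There are $\kappa,K,h_0>0$, depending only on $\sigma$ and $\sigma_0$, such that for all $N\ge3$ and $h\le h_0$,
\[
\frac{\kappa h}{\log^2(1/h)}\le\inf_{\eta\ \mathrm{admissible}}\cE(\eta)\le Kh .
\]
\end{theorem}

\section{Analysis of the heat flux}\label{sec:flux}

For a smooth vector field $\bw$ on $(\R^d)^N$ with $P\bw=\bw$, define
\[
\Lambda(\bw)=\langle\bw,B\rangle+\frac DN\operatorname{div}\bw .
\]
We have $\Delta=\operatorname{div}P\nabla+\frac1N\sum_a\partial_a^2$ and $B\cdot\nabla=PB\cdot\nabla-\sum_aF_a\partial_a$. So the generator splits into a centre-of-mass part and a relative part:
\begin{equation}\label{eq:split}
\cL f=\cM f+\Lambda(NP\nabla f),\qquad \cM=\sum_a\big(D_N\partial_a^2-F_a\partial_a\big).
\end{equation}
Note that $q=\cM H/N$. Thus $Q_N$ is the mean rate, per particle, at which energy enters through the centre of mass. This explains its name.

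\subsection{The heat flux controls the relative current}
We use the following theorem of Bogachev and R\"ockner \cite[Theorem 3.1]{BR}; see also \cite[Section 3.1]{BKRS}. Let $\nu$ be a probability measure on $\R^n$ and let $b\in L^2(\nu;\R^n)$. Suppose that $\nu(\Delta f+b\cdot\nabla f)=0$ for all $f\in C_c^\infty$. Then $\nu$ has a density $\rho$ with $\sqrt\rho\in H^1(\R^n)$, and $\nabla\rho/\rho$ is the orthogonal projection of $b$ onto the closure of $\{\nabla f:f\in C_c^\infty\}$ in $L^2(\nu;\R^n)$.

\begin{lemma}\label{lem:entropy}
We have $Q_N\ge0$. If $\bw=P\bw$ is smooth, and $\bw$ and $\nabla\bw$ grow at most polynomially, then
\[
\pi\big(\Lambda(\bw)\big)^2\le Q_N\,\pi\big(\|\bw\|^2\big).
\]
\end{lemma}

\begin{proof}
Apply the quoted theorem in the variable $\sD^{-1/2}\bx$. It shows that $\pi$ has a density $\rho$ with $\bs s=\nabla\rho/\rho\in L^2(\pi)$. It also shows that $\bv=B-\sD\bs s$ satisfies $\pi\langle\bv,\bs s\rangle=0$. Since $\pi$ has all moments, we may integrate by parts against fields of polynomial growth. This gives
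\[
\pi\langle\bv,B\rangle=-\frac1N\pi(\cL H)=0 .
\]
The mean of $\bv$ has components $\bar v_a=-F_a-D_N\partial_a\rho/\rho$, so a second integration by parts gives
\[
\pi(\bar v\cdot\bar B)=\pi(|F|^2)-D_N\pi(\overline{\Delta U})=-Q_N .
\]
Subtracting, $\pi\langle P\bv,PB\rangle=Q_N$. Now insert $\bs s=\sD^{-1}(B-\bv)$ into $\pi\langle\bv,\bs s\rangle=0$ to obtain
\[
\frac1D\pi(\|P\bv\|^2)\le\pi\langle\bv,\sD^{-1}\bv\rangle=\pi\langle\bv,\sD^{-1}B\rangle=\Big(\frac1D-\frac1{ND_N}\Big)Q_N .
\]
As $ND_N>D$, it follows that $Q_N\ge\pi(\|P\bv\|^2)$. Finally,
\[
\pi(\Lambda(\bw))=\pi\langle\bw,B-D\bs s\rangle=\pi\langle\bw,P\bv\rangle,
\]
and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{A commutator identity}
We now construct a field $\bw$ for which $\pi(\Lambda(\bw))$ has a definite sign, although $\pi$ is unknown.

\begin{lemma}\label{lem:comm}
For $N\ge2$,
\[
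Q_N\ge\kappa\,\Big(D_0\,\pi\big(|\nabla^2U(x_1)-\nabla^2U(x_2)|^2\big)\Big)^2 .
\]
\end{lemma}

\begin{proof}
\textit{Part 1: The identity.} Let $\bs u=(\nabla U(x_i))_i$ and $\bp=P\bs u$. The interaction is translation invariant, so $\partial_aB=-\partial_a\bs u$. The Hessian of $U$ is symmetric, so $N\nabla F_a=\partial_a\bs u$. For every $\bw=P\bw$ we therefore have
\begin{equation}\label{eq:rules}
\partial_a\Lambda(\bw)=\Lambda(\partial_a\bw)-\langle\bw,\partial_a\bp\rangle,\qquad
F_a\Lambda(\bw)=\Lambda(F_a\bw)-\frac DN\langle\bw,\partial_a\bp\rangle .
\end{equation}
Put $f=\Lambda(\bp)+\frac12\|\bp\|^2$. The first rule with $\bw=\bp$ gives $\partial_af=\Lambda(\partial_a\bp)$. Both rules with $\bw=\partial_a\bp$ then give
\[
\partial_a^2f=\Lambda(\partial_a^2\bp)-\|\partial_a\bp\|^2,\qquad
F_a\partial_af=\Lambda(F_a\partial_a\bp)-\frac DN\|\partial_a\bp\|^2 .
\]
Since $D_N-D/N=D_0$, the splitting \eqref{eq:split} yields
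\begin{equation}\label{eq:comm}
\cL f=\Lambda(\bw_*)-D_0\sum_a\|\partial_a\bp\|^2,\qquad \bw_*=\cM\bp+NP\nabla f .
\end{equation}

\textit{Part 2: The size of $\bw_*$.} Explicitly,
\[
f=\langle\bp,B\rangle+\tfrac12\|\bp\|^2+D(1-\tfrac1N)\overline{\Delta U}.
\]
Let $J$ be the block diagonal matrix with blocks $\nabla^2U(x_i)$. Then
\[
N\nabla f=JPB-(\nabla^2H)\bp+J\bp+D(1-\tfrac1N)\big(\nabla\Delta U(x_i)\big)_i .
\]
The matrices $J$ and $\nabla^2H$ have operator norm at most $L$. The quantities $\|B\|$, $\|\bp\|$ and $|F|$ are at most $K(1+\|\bx\|)$, while $\|\partial_a\bp\|$ and $\|\partial_a^2\bp\|$ are at most $K$. Hence $\|\bw_*\|\le K(1+\|\bx\|)$, and Proposition \ref{prop:stat} gives $\pi(\|\bw_*\|^2)\le K$.

\textit{Part 3: Conclusion.} We have $\sum_a\|\partial_a\bp\|^2=\frac1{2N^2}\sum_{i,j}|\nabla^2U(x_i)-\nabla^2U(x_j)|^2$. Integrating \eqref{eq:comm} and using exchangeability,
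\[
\pi(\Lambda(\bw_*))=D_0\,\frac{N-1}{2N}\,\pi\big(|\nabla^2U(x_1)-\nabla^2U(x_2)|^2\big).
\]
Apply Lemma \ref{lem:entropy}.
\end{proof}

\subsection{Non-degeneracy of two particles}
\begin{lemma}\label{lem:support}
For all $z_1,z_2\in\R^d$ and $\epsilon\in(0,1)$,
\[
\inf_{N\ge2}\pi\big(|x_1-z_1|\le\epsilon,\ |x_2-z_2|\le\epsilon\big)>0 .
\]
\end{lemma}

\begin{proof}
By Proposition \ref{prop:stat} and exchangeability, there is $R$, independent of $N$, such that the event $E_0=\{|X_0^1|,|X_0^2|,\|\bX_0\|\le R\}$ has probability at least $1/2$. For $\tau\in(0,1]$, let $E_1$ be the event that, for all $t\in[0,\tau]$,
\[
|\sigma_0W^0_t|\le\frac\epsilon3\qquad\text{and}\qquad\Big|\sigma W^i_t-\frac t\tau(z_i-X^i_0)\Big|\le\frac\epsilon3\quad(i=1,2).
\]
By the Cameron--Martin formula, on $E_0$ the probability $\mathbb P(E_1|\cF_0)$ is at least a positive constant $\kappa_\tau$ that does not depend on $N$. The event
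\[
E_2=\Big\{\frac1N\sum_{j\ge3}\sup_{0\le t\le1}|W^j_t|^2\le8d\Big\}
\]
is independent of $E_0\cap E_1$. It has probability at least $1/2$ by the inequalities of Doob and Markov.

On $E_0\cap E_1\cap E_2$, the quantities $\|\bxi(t)\|$, $|\xi^1(t)|$ and $|\xi^2(t)|$ are bounded on $[0,\tau]$ by a constant independent of $\tau$ and $N$. We also have $\|B(\bx)\|\le K(1+\|\bx\|)$ and $|B_i(\bx)|\le K(1+|x_i|+\|\bx\|)$. Apply Gronwall's inequality first to $\|\bX_t\|$ and then to $|X^i_t|$. This gives $|B_i(\bX_t)|\le K_1$ for $i=1,2$ and $t\le\tau$, with $K_1$ independent of $\tau$ and $N$. Hence $|X^i_\tau-z_i|\le2\epsilon/3+K_1\tau$. Choose $\tau=\min\{1,\epsilon/(3K_1)\}$. Since $\bX_\tau\sim\pi$, the probability in the statement is at least $\kappa_\tau/4$.
\end{proof}

\section{The weak error of the Leimkuhler--Matthews scheme}\label{sec:LM}

\begin{lemma}\label{lem:virial}
For all $N$ and $h$ we have $\pi(g_*)-\pi_h(g_*)=\frac h2\pi_h(q)$.
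\end{lemma}

\begin{proof}
Since $\cL(|\bar x|^2/2)=dD_N-g_*$, we have $\pi(g_*)=dD_N$.

For the scheme, let $m$ and $\bar\xi$ be the means of $\bX^h_0$ and $\bxi_0$, and write $F=F(\bX^h_0)$. Then $\bar Y_0=m-\bar\xi/2$ and $\bar Y_1=m-hF+\bar\xi/2$. By stationarity,
\[
0=\E\big[|\bar Y_1|^2-|\bar Y_0|^2\big]=\E\big[(2m-hF)\cdot(\bar\xi-hF)\big].
\]
Recall that $\bX^h_0=\bY_0+\bxi_0/2$ with $\bY_0$ independent of $\bxi_0$. Also $\E[\xi_0^i\otimes\bar\xi]=2D_NhI$. Gaussian integration by parts gives
\[
\E[m\cdot\bar\xi]=dD_Nh,\qquad\E[F\cdot\bar\xi]=D_Nh\,\pi_h(\overline{\Delta U}).
\]
Thus $0=2dD_Nh-2h\pi_h(g_*)-h^2\pi_h(q)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LM}]
\textit{Statement (1).} The chain rule gives $[q]_{2,2}\le K$. So $|\pi_h(q)-Q_N|\le Kh$ by Proposition \ref{prop:upper}, and Lemma \ref{lem:virial} applies.

\textit{Statement (2).} Choose $z_1,z_2$ with $\nabla^2U(z_1)\ne\nabla^2U(z_2)$. Continuity of $\nabla^2U$ and Lemmas \ref{lem:comm} and \ref{lem:support} give $Q_*:=\inf_{N\ge2}Q_N>0$.

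Let $\chi\in C_c^\infty(\R^{2d})$ equal $1$ on the unit ball. For $z=(z',z'')\in\R^{2d}$ and $R\ge1$, put $G_R(z)=\chi(z/R)\,z'\cdot z''$ and $g_R=G_R(\bar x,F)$. The function $z'\cdot z''-G_R(z)$ vanishes for $|z|\le R$. Its gradient is therefore at most $K|z|^2/R$ and its Hessian is at most $K|z|/R$. Since $|(\bar x,F)|\le K(1+\|\bx\|)$, the chain rule gives $[g_*-g_R]_{2,2}\le K/R$, with $K$ independent of $R$. By statement (1) and Proposition \ref{prop:upper},
\[
\pi(g_R)-\pi_h(g_R)\ge h\Big(\frac{Q_*}2-Kh-\frac KR\Big).
\]
This is at least $Q_*h/4$ for a fixed large $R$ and all small $h$. For that $R$ we have $[g_R]\le K$, and Proposition \ref{prop:upper} gives the upper bound.

\textit{Statement (3).} Here $B(\bx+z\bs1)=B(\bx)-(Az)\bs1$. So, for both the IPS and the scheme, the stationary solution is the one for $\sigma_0=0$ plus $z\bs1$. The process $z$ solves the linear equation with drift $-Az$ driven by the common noise alone, and is independent of the first summand. Diagonalising $A$ and using \eqref{eq:OU} shows that $z\sim\mathcal N(0,D_0A^{-1})$ in both cases. This proves the formula, and $[\tilde g]\le[g]$ follows by differentiating under the expectation.

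Finally, $\bar X_t$ is an Ornstein--Uhlenbeck process with stationary covariance $D_NA^{-1}$, and $\pi(F)=0$. Hence $\pi(|F|^2)=D_N\operatorname{tr}A$ and $Q_N=0$.
\end{proof}

\section{The weak error for general Gaussian noise}\label{sec:barrier}

The upper bound in Theorem \ref{thm:barrier} is Proposition \ref{prop:upper}, since the LM noise is admissible. For the lower bound, fix $N\ge3$, a small $h\le1/50$ and an admissible noise. We may assume that $\cE(\eta)\le h$. Put
\[
\ell=\log(1/h),\qquad\vartheta=\cE(\eta)\,\ell^2+h^2\le1 .
\]
It suffices to prove that $h\le K\vartheta$. In this section constants depend only on $\sigma$ and $\sigma_0$.

\subsection{Linear models and their perturbations}
By exchangeability, each matrix $\E[\bs\eta_0\bs\eta_k^\top]$ is a linear combination of $P$ and $I-P$. So the Gaussian sequences $\bar\eta$ and $P\bs\eta$ are independent. For $c\in[8,18]$ define
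\[
m^c_n=\sum_{k\ge1}r_c^{k-1}\bar\eta_{n-k},\qquad \bs y^c_n=\sum_{k\ge1}r_c^{k-1}P\bs\eta_{n-k},\qquad
\alpha^c_k=\E[m^c_0m^c_k],\qquad\beta^c_k=\E\langle\bs y^c_0,\bs y^c_k\rangle .
\]
Both sequences are even in $k$, and $\E[\bs y^c_0(\bs y^c_k)^\top]=\frac N{N-1}\beta^c_kP$. The stationary solution of \eqref{eq:scheme} for the model $(c,0,\gamma)$, with $c+\gamma\le18$, is $\bZ_n=m^c_n\bs1+\bs y_n^{c+\gamma}$.

Write $\hat\alpha^c,\hat\beta^c$ for these sequences when the noise is that of the LM scheme. They are given by \eqref{eq:OU}, with
\[
\hat\alpha^c_0=\frac{D_N}c,\qquad\hat\beta^c_0=\frac{(N-1)D}{Nc}.
\]
The corresponding autocovariances of the IPS are $\hat\alpha_0^ce^{-c|t|}$ and $\hat\beta^c_0e^{-c|t|}$.

Test the model $(c,0,0)$ with $g=\overline{\cos}$. This gives $|e^{-(\alpha^c_0+\beta^c_0)/2}-e^{-(D+D_0)/(2c)}|\le h$. So, for small $h$,
\begin{equation}\label{eq:apriori}
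\alpha^c_0+\beta_0^c\le K\qquad(8\le c\le18).
\end{equation}

We use the five observables
\begin{equation}\label{eq:five}
\bar x^2,\qquad\|P\bx\|^2,\qquad g_1=\bar x^3,\qquad g_2=\frac1N\sum_i(x_i-\bar x)^3,\qquad g_3=\bar x\,\|P\bx\|^2 .
\end{equation}

\begin{lemma}\label{lem:extract}
For $c\in[8,18]$,
\begin{equation}\label{eq:var}
|\alpha^c_0-\hat\alpha_0^c|+|\beta^c_0-\hat\beta_0^c|\le K\vartheta .
\end{equation}
For $g\in\{g_1,g_2,g_3\}$ and $\gamma\in\{0,1\}$, the error $\phi(\varepsilon)=\pi_\eta(g)-\pi(g)$ in the model $(8,\varepsilon,\gamma)$ satisfies $|\phi'(0)|\le K\vartheta$.
\end{lemma}

\begin{proof}
\textit{Part 1: Analyticity in $\varepsilon$.} In the model $(8,\varepsilon,\gamma)$ we look for a solution $\bZ+\bs\Xi$ with
\begin{equation}\label{eq:fixed}
\bs\Xi_n=-\varepsilon h\sum_{k\ge1}M^{k-1}\cos(\bZ_{n-k}+\bs\Xi_{n-k}),\qquad M=r_8(I-P)+r_{8+\gamma}P .
\end{equation}
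The cosine acts on each coordinate. The matrix $M=r_{8+\gamma}I+\gamma h(I-P)$ has non-negative entries and row sums $r_8$, and $h\sum_{k\ge1}r_8^{k-1}=1/8$. Also $|\cos z|,|\sin z|\le\cosh1<2$ when $|\operatorname{Im}z|\le1$.

So for every noise path and every complex $|\varepsilon|<4$, the right side of \eqref{eq:fixed} is a contraction of the unit ball of $\ell^\infty(\Z\times\{1,\dots,N\};\mathbb C)$. Its fixed point is a uniform limit of Picard iterates, hence is holomorphic in $\varepsilon$. For $\varepsilon\in[-1,1]$, the sequence $\bZ+\bs\Xi$ is an $L^2$-bounded solution of \eqref{eq:scheme}, so it is the stationary one. The same argument applies to the IPS with the kernel $e^{-t(8I+\gamma P)}\dd t$, which has non-negative entries and row sums $e^{-8t}\dd t$.

By \eqref{eq:apriori}, each coordinate of either solution is a centred Gaussian variable of variance at most $K$ plus a variable of modulus at most $1$. Hence $\phi$ extends holomorphically to $|\varepsilon|<4$, with $|\phi|\le K$ there.

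\textit{Part 2: Truncation.} Each observable $g$ in \eqref{eq:five} is a fixed linear combination of products of empirical moments, of total degree at most three. Fix $\psi\in C_c^\infty(\R)$ with $\psi(x)=x$ on $[-1,1]$ and $|\psi(x)|\le|x|$. For $R\ge1$, let $g^R$ be obtained from $g$ by replacing each $x_i$ by $R\psi(x_i/R)$. The product rule gives $[g^R]\le KR^2$.

The Gaussian tails from Part 1, with the inequalities of Jensen and H\"older, give
\[
\pi(|g-g^R|)+\pi_\eta(|g-g^R|)\le Ke^{-\kappa R^2}.
\]
Taking $R^2$ to be a large multiple of $\ell$, we obtain
\begin{equation}\label{eq:polyerr}
|\pi(g)-\pi_\eta(g)|\le K\big(\cE(\eta)\,\ell+h^3\big)
\end{equation}
in the models $(8,\varepsilon,\gamma)$ with $\varepsilon\in[-1,1]$. By \eqref{eq:apriori}, the same holds in the models $(c,0,0)$. The first two observables now give \eqref{eq:var}.

\textit{Part 3: The derivative.} Let $\phi_n$ be the Taylor polynomial of $\phi$ at $0$ of degree $n=\lceil3\log_2(1/h)\rceil$. Cauchy's estimates give $|\phi-\phi_n|\le K2^{-n}\le Kh^3$ on $[-1,1]$. Bernstein's inequality for polynomials and \eqref{eq:polyerr} yield
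\[
|\phi'(0)|=|\phi_n'(0)|\le n\max_{[-1,1]}|\phi_n|\le K\ell\big(\cE(\eta)\,\ell+h^3\big)\le K\vartheta .\qedhere
\]
\end{proof}

\subsection{Three constraints on the autocovariances}
For bounded sequences $u,w$ put $S_c(u,w)=h\sum_{k\ge1}r_c^{k-1}u_kw_k$. Define
\[
\Theta=2S_9(\alpha^8,\beta^9)+\frac{S_8(\beta^9,\beta^9)}{N-1},\qquad
\Theta_*=\frac1{26}\Big(2\hat\alpha^8_0\hat\beta^9_0+\frac{(\hat\beta_0^9)^2}{N-1}\Big),
\]
and let $\hat\Theta$ be the value of $\Theta$ for the LM noise.

\begin{lemma}\label{lem:constraints}
We have
\begin{equation}\label{eq:constraints}
S_8(\alpha^8,\alpha^8)=S_8(\hat\alpha^8,\hat\alpha^8)+\cO(\vartheta),\qquad
S_8(\beta^8,\beta^8)=S_8(\hat\beta^8,\hat\beta^8)+\cO(\vartheta),
\end{equation}
and
\begin{equation}\label{eq:gap}
\hat\Theta-\Theta=\frac{D_0\hat\beta_0^9}{26^2}\,h+\cO(\vartheta).
\end{equation}
\end{lemma}

\begin{proof}
\textit{Part 1: Linear response.} Fix $\gamma$ and write $b=8+\gamma$, $\alpha=\alpha^8$, $\beta=\beta^b$, $m=m^8$, $\bs y=\bs y^b$ and $\nu=\alpha_0+\beta_0$. By \eqref{eq:fixed},
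\[
\partial_\varepsilon\bs\Xi_0\big|_{\varepsilon=0}=-h\sum_{k\ge1}\big(r_8^{k-1}(I-P)+r_b^{k-1}P\big)\cos\bZ_{-k}.
\]
For centred jointly Gaussian variables $\zeta,\zeta',Z$ with $\E[Z^2]=\nu$,
\[
\E[\zeta\zeta'\cos Z]=e^{-\nu/2}\big(\E[\zeta\zeta']-\E[\zeta Z]\,\E[\zeta'Z]\big).
\]
We apply this with $Z=Z^j_{-k}$ and $\zeta,\zeta'\in\{m_0,y_0^i\}$. The covariances are $\E[m_0Z^j_{-k}]=\alpha_k$ and $\E[y^i_0Z^j_{-k}]=\frac N{N-1}\beta_kP_{ij}$. We also use
\[
P_{jj}=\sum_iP_{ij}^2=\frac{N-1}N,\qquad\sum_jP_{ij}=0,\qquad\sum_{i,j}P_{ij}^3=\frac{(N-1)(N-2)}N .
\]
At $\varepsilon=0$ this gives
\begin{align*}
e^{\nu/2}\,\partial_\varepsilon\pi_\eta(g_1)&=3S_8(\alpha,\alpha)-\frac{3\alpha_0}8,\\
e^{\nu/2}\,\partial_\varepsilon\pi_\eta(g_2)&=3\,\frac{N-2}{N-1}\,S_b(\beta,\beta),\\
e^{\nu/2}\,\partial_\varepsilon\pi_\eta(g_3)&=2S_b(\alpha,\beta)+\frac{S_8(\beta,\beta)}{N-1}-\frac{\beta_0}8 .
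\end{align*}
The same computation applies to the IPS. Its variances are $\hat\alpha_0^8$ and $\hat\beta_0^b$, and $S_c(u,w)$ is replaced by $\int_0^\infty e^{-ct}u(t)w(t)\,\dd t$.

Compare the two sets of formulas using Lemma \ref{lem:extract}. Take $\gamma=0$ for $g_1,g_2$ and $\gamma=1$ for $g_3$. Since $\nu\le K$ and $(N-2)/(N-1)\ge1/2$, we obtain
\begin{equation}\label{eq:exact}
S_8(\alpha^8,\alpha^8)=\frac{(\hat\alpha^8_0)^2}{24}+\cO(\vartheta),\qquad
S_8(\beta^8,\beta^8)=\frac{(\hat\beta^8_0)^2}{24}+\cO(\vartheta),\qquad
\Theta=\Theta_*+\cO(\vartheta).
\end{equation}

\textit{Part 2: The LM values.} Let $u,w$ be sequences of the form \eqref{eq:OU} with rates $c_1,c_2$, and put $\Sigma=c_0+c_1+c_2$. Summing the geometric series,
\[
\frac{S_{c_0}(u,w)}{u_0w_0}=\frac{h(1+r_{c_1})(1+r_{c_2})}{4(1-r_{c_0}r_{c_1}r_{c_2})}
=\frac1\Sigma+h\,\frac{c_1(c_0-c_1)+c_2(c_0-c_2)}{2\Sigma^2}+\cO(h^2).
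\]
For $c_0=c_1=c_2=8$ the term of order $h$ vanishes, so \eqref{eq:exact} gives \eqref{eq:constraints}. The triples $(9,8,9)$ and $(8,9,9)$ give
\[
\hat\Theta-\Theta_*=\frac{h\hat\beta^9_0}{26^2}\Big(8\hat\alpha_0^8-\frac{9\hat\beta_0^9}{N-1}\Big)+\cO(h^2).
\]
The bracket equals $D_N-D/N=D_0$. With \eqref{eq:exact}, this proves \eqref{eq:gap}.
\end{proof}

\subsection{Rigidity of the autocovariances}
Estimate \eqref{eq:gap} says that an accurate noise must differ from the LM noise. The next lemma shows that \eqref{eq:var} and \eqref{eq:constraints} leave no room for this.

\begin{lemma}\label{lem:rigid}
We have $|\Theta-\hat\Theta|\le K\vartheta$.
\end{lemma}

\begin{proof}
Let $\delta^c$ stand for either of the families $\alpha^c-\hat\alpha^c$ and $\beta^c-\hat\beta^c$. By the spectral representation of stationary sequences, there is a finite signed measure $\mu$, independent of $c$, such that
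\[
\delta^c_k=\int e^{\mathrm ik\omega}\,|1-r_ce^{\mathrm i\omega}|^{-2}\mu(\dd\omega).
\]
For $r,s\in(0,1)$ we have
\[
\frac r{|1-re^{\mathrm i\omega}|^2}-\frac s{|1-se^{\mathrm i\omega}|^2}=\frac{(r-s)(1-rs)}{|1-re^{\mathrm i\omega}|^2\,|1-se^{\mathrm i\omega}|^2},\qquad
\frac{1-s^2}{|1-se^{\mathrm i\omega}|^2}=\sum_{j\in\Z}s^{|j|}e^{-\mathrm ij\omega}.
\]
Hence, for $c,c'\in[8,18]$,
\begin{equation}\label{eq:resolvent}
r_c\delta^c_k-r_{c'}\delta^{c'}_k=(c'-c)\,\frac{1-r_cr_{c'}}{1-r_{c'}^2}\;h\sum_{j\in\Z}r_{c'}^{|j|}\delta^c_{k-j}.
\end{equation}
The fraction lies between two positive absolute constants.

\textit{Part 1: Terms linear in $\delta$.} Take $k=0$, $c\in\{8,9\}$ and $c'\in[14,18]$ in \eqref{eq:resolvent}. By \eqref{eq:var} and the evenness of $\delta^c$,
\[
\Big|h\sum_{j\ge1}r_{c'}^{j-1}\delta^c_j\Big|\le K\vartheta .
\]
For $c_0,c_1\in\{8,9\}$ we have $r_{c_0}r_{c_1}=r_{c'}$ with $c'=c_0+c_1-hc_0c_1\in[14,18]$. So \eqref{eq:OU} gives
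\begin{equation}\label{eq:linear}
|S_{c_0}(\hat\alpha^{c_1},\delta^c)|+|S_{c_0}(\hat\beta^{c_1},\delta^c)|\le K\vartheta\qquad(c,c_0,c_1\in\{8,9\}).
\end{equation}

\textit{Part 2: Terms quadratic in $\delta$.} Expand the left sides of \eqref{eq:constraints} around the LM sequences and use \eqref{eq:linear}. This gives $S_8(\delta^8,\delta^8)\le K\vartheta$ for both families. Put $|u|_*^2=h\sum_{k\in\Z}r_8^{|k|}u_k^2$. With \eqref{eq:var}, we get $|\delta^8|_*^2\le K\vartheta$.

A shift by $j$ has operator norm at most $r_8^{-|j|/2}$ for $|\cdot|_*$. Moreover
\[
h\sum_{j\in\Z}r_9^{|j|}r_8^{-|j|/2}\le h\sum_{j\in\Z}r_8^{|j|/2}\le K .
\]
So \eqref{eq:resolvent} with $(c,c')=(8,9)$ gives $|\delta^9|_*\le K|\delta^8|_*$. Since $r_9\le r_8$, the Cauchy--Schwarz inequality now yields
\[
|S_9(\alpha^8-\hat\alpha^8,\beta^9-\hat\beta^9)|+S_8(\beta^9-\hat\beta^9,\beta^9-\hat\beta^9)\le K\vartheta .
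\]
Expanding $\Theta$ around $\hat\Theta$ produces only these two terms and terms covered by \eqref{eq:linear}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
By \eqref{eq:gap} and Lemma \ref{lem:rigid}, $D_0\hat\beta_0^9h\le K\vartheta$. Since $\hat\beta^9_0\ge2D/27$, this gives $h\le K\cE(\eta)\,\ell^2+Kh^2$. For small $h$ it follows that $\cE(\eta)\ge\kappa h/\ell^2$.
\end{proof}

\begin{remark}
The leading term in \eqref{eq:gap} is proportional to $\sigma^2\sigma_0^2$. It vanishes for $\sigma_0=0$, as it must in view of \cite{LMT,CRSW}.
\end{remark}

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:stat}}
Since $\lambda I\le\nabla^2H\le LI$ and $hL\le1$,
\begin{equation}\label{eq:contract}
\begin{gathered}
\|\bx-\bs y+h(B(\bx)-B(\bs y))\|\le(1-\lambda h)\|\bx-\bs y\|,\\
\langle\bx-\bs y,B(\bx)-B(\bs y)\rangle\le-\lambda\|\bx-\bs y\|^2 .
\end{gathered}
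\end{equation}
So two solutions with the same noise approach each other at rate $e^{-\lambda t}$. The solutions started from $0$ at time $-k$ are therefore Cauchy in every $L^p$ as $k\to\infty$. Their limit has the properties in (1), and uniqueness follows from the same contraction.

For (2), let $\bZ$ be the stationary solution with the same noise and drift $-\lambda\bx$. For both the IPS and the LM scheme, its coordinates are centred Gaussian with variance $(D+D_0)/\lambda$; see \eqref{eq:OU}. Hence $\E\|\bZ_0\|^p\le K_p$. By \eqref{eq:contract},
\[
\|\bX^h_{n+1}-\bZ_{n+1}\|\le(1-\lambda h)\|\bX^h_n-\bZ_n\|+h\|B(\bZ_n)+\lambda\bZ_n\| .
\]
Taking $L^p$ norms and using stationarity,
\[
\E\|\bX^h_0-\bZ_0\|^p\le\lambda^{-p}\,\E\|B(\bZ_0)+\lambda\bZ_0\|^p\le K_p .
\]
For the IPS, the same bound follows from $\|\bX_0-\bZ_0\|\le\int_{-\infty}^0e^{\lambda t}\|B(\bZ_t)+\lambda\bZ_t\|\,\dd t$. \qed

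\subsection{Proof of Proposition \ref{prop:upper}}
We follow the usual mean-square argument \cite{MT}, keeping track of $N$. For a $C^2$ function $f$ whose derivatives grow at most polynomially, It\^o's formula gives
\begin{equation}\label{eq:heat}
\E[f(\bx+\tfrac12\bxi_0)]-f(\bx)=\frac14\int_0^h\E\big[\cA f(\bx+\tfrac12\bxi(t))\big]\dd t .
\end{equation}

\textit{Part 1: The strong error of $\bY$.} Let $\bs e_n=\bX_{nh}-\bY_n$. By \eqref{eq:Y}, $\bs e_1=\bs e_0+h\bs b+\bs r$, where
\[
\bs b=B(\bX_0+\tfrac12\bxi_0)-B(\bY_0+\tfrac12\bxi_0),\qquad
\bs r=\int_0^h\big(B(\bX_t)-B(\bX_0+\tfrac12\bxi_0)\big)\dd t .
\]
We have $\|\bs e_0+h\bs b\|\le(1-\lambda h)\|\bs e_0\|$ and $\|\bs b\|\le L\|\bs e_0\|$. The Lipschitz property of $B$ and the moment bounds give $\E\|\bs r\|^2\le Kh^3$. Next,
\[
\cA B_i=-(D+D_0)\,\Delta\nabla U(x_i)-\frac{2D}N\sum_{j\ne i}\Delta\nabla V(x_i-x_j).
\]
So $\|\cA B\|\le K$ and $\|\cL B\|\le K(1+\|\bx\|)$. Apply It\^o's formula to $B(\bX_t)$ and \eqref{eq:heat} to $B$. This gives $\E\big\|\E[\bs r|\cF_0]\big\|^2\le Kh^4$.

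By stationarity, $\epsilon^2:=\E\|\bs e_0\|^2=\E\|\bs e_1\|^2$. Since $\bs e_0$ is $\cF_0$-measurable,
\begin{align*}
\epsilon^2&\le(1-\lambda h)\epsilon^2+2\E\big\langle\bs e_0,\E[\bs r|\cF_0]\big\rangle+2h\,\E\langle\bs b,\bs r\rangle+\E\|\bs r\|^2\\
&\le(1-\lambda h)\epsilon^2+Kh^2\epsilon+Kh^3 .
\end{align*}
Hence $\epsilon\le Kh$.

\textit{Part 2: The weak error.} By the definition of $[g]_{2,2}$,
\[
|g(\bx)-g(\bs y)|\le[g]_{2,2}(1+\|\bx\|+\|\bs y\|)^2\|\bx-\bs y\|,\qquad
|\cA g(\bx)|\le K[g]_{2,2}(1+\|\bx\|)^2 .
\]
The first bound, Part 1 and the moment bounds give $|\E[g(\bX_0)-g(\bY_0)]|\le K[g]_{2,2}h$. The second bound and \eqref{eq:heat} give $|\E[g(\bY_0)-g(\bX^h_0)]|\le K[g]_{2,2}h$. \qed

\begin{thebibliography}{99}

\bibitem{BKRS} V.~I. Bogachev, N.~V. Krylov, M.~R\"ockner and S.~V. Shaposhnikov, \emph{Fokker--Planck--Kolmogorov equations}, Mathematical Surveys and Monographs 207, American Mathematical Society, 2015.

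\bibitem{BR} V.~I. Bogachev and M.~R\"ockner, \emph{Regularity of invariant measures on finite and infinite dimensional spaces and applications}, J. Funct. Anal. \textbf{133} (1995), 168--223.

\bibitem{CRSW} X.~Chen, G.~dos Reis, W.~Stockinger and Z.~Wilde, \emph{Improved weak convergence for the long time simulation of mean-field Langevin equations}, arXiv:2405.01346 (2024).

\bibitem{DS} A.~Dechant and S.~Sasa, \emph{Entropic bounds on currents in Langevin systems}, Phys. Rev. E \textbf{97} (2018), 062101.

\bibitem{EPR} J.-P. Eckmann, C.-A. Pillet and L.~Rey-Bellet, \emph{Entropy production in nonlinear, thermally driven Hamiltonian systems}, J. Stat. Phys. \textbf{95} (1999), 305--331.

\bibitem{FR} R.~Filliger and P.~Reimann, \emph{Brownian gyrator: a minimal heat engine on the nanoscale}, Phys. Rev. Lett. \textbf{99} (2007), 230602.

\bibitem{LM} B.~Leimkuhler and C.~Matthews, \emph{Rational construction of stochastic numerical methods for molecular sampling}, Appl. Math. Res. Express \textbf{2013} (2013), 34--56.

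\bibitem{LM2} B.~Leimkuhler and C.~Matthews, \emph{Robust and efficient configurational molecular sampling via Langevin dynamics}, J. Chem. Phys. \textbf{138} (2013), 174102.

\bibitem{LMT} B.~Leimkuhler, C.~Matthews and M.~V. Tretyakov, \emph{On the long-time integration of stochastic gradient systems}, Proc. R. Soc. A \textbf{470} (2014), 20140120.

\bibitem{Maillet} R.~Maillet, \emph{A note on the long-time behaviour of stochastic McKean--Vlasov equations with common noise}, arXiv:2306.16130 (2023).

\bibitem{MT} G.~N. Milstein and M.~V. Tretyakov, \emph{Stochastic numerics for mathematical physics}, 2nd ed., Springer, 2021.

\bibitem{Seifert} U.~Seifert, \emph{Stochastic thermodynamics, fluctuation theorems and molecular machines}, Rep. Prog. Phys. \textbf{75} (2012), 126001.

\bibitem{Sharma} A.~Sharma, \emph{Stochastic counterpart of Nesterov's method for sampling and provable non-acceleration of samplers with heavy-ball structure}, arXiv:2611.26575 (2026).

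\bibitem{Vilmart} G.~Vilmart, \emph{Postprocessed integrators for the high order integration of ergodic SDEs}, SIAM J. Sci. Comput. \textbf{37} (2015), A201--A220.

\bibitem{YWLK} X.~Ye, Y.~Wang, G.~Lin and C.~X. Kong, \emph{Stochastic gradient Leimkuhler--Matthews integrator with second order discretization error}, arXiv:2610.24781 (2026).

\bibitem{ZS} Y.~Zhang and M.~Song, \emph{Uniform-in-time error estimates for McKean--Vlasov SDEs with common noise and stochastic algorithms}, arXiv:2606.14170 (2026).

\end{thebibliography}
\end{document}
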